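# Learning ground states with power-law interactions in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical algorithms can learn to predict properties of gapped quantum ground states from examples. For short-range interactions, the cost of reaching error $\epsilon$ is quasi-polynomial in $1/\epsilon$. For interactions that decay as $r^{-\alpha}$ in $D$ dimensions, the best published bound is exponential in a power of $1/\epsilon$ and requires $\alpha>2D$. We show that quasi-polynomial time suffices throughout that range, and that for pair interactions it suffices for every $\alpha>D$. The algorithm is linear regression with fixed features. It works for every input distribution, with a number of samples logarithmic in the system size. The proof bounds the mixed derivatives of all orders of a ground state expectation, using the fact that distant regions interact weakly in the states that a few local excitations can reach. We also show that kernel and statistical query methods cannot achieve polynomial cost, even on a one-dimensional chain.

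## 1 Introduction

Computing the ground state of a many-body system is hard in general. When can it be learned from data instead? Huang et al. (2022) studied a family of Hamiltonians $H(x)$ with a uniform spectral gap. The learner sees the value of an observable at random parameters $x$ and must predict it at new ones. They proved that this takes time polynomial in the number $n$ of qubits, although exponential in $1/\epsilon$. For short-range interactions with known geometry, Lewis et al. (2023) and Onorati et al. (2023) reduced the dependence on the error to $\exp(\operatorname{polylog}(1/\epsilon))$.

Many physical interactions decay only as a power $r^{-\alpha}$ of the distance. Šmíd and Bondesan (2024) treated this case for $\alpha>2D$. They kept the logarithmic sample size in $n$, but their dependence on the error is
$$2^{O(\epsilon^{-\nu}\log(1/\epsilon))}$$
for a constant $\nu>0$. This leaves two questions. Do power-law tails really make accurate prediction exponentially expensive? And what is the cost for $D<\alpha\le 2D$? That range includes dipolar interactions in the plane, van der Waals interactions in three dimensions, and many trapped-ion chains.

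### 1.1 Our contributions

We show that the cost is quasi-polynomial in both ranges. In the following statements, either $\alpha>2D$, or $\alpha>D$ and the long-range terms are pair interactions. The condition $\alpha>D$ is the one under which the interaction strength per site is finite.

**Corollary 1 (informal).** *Sums of few-body observables can be learned to error $\epsilon$, under any distribution on $x$, from $\log(n)\exp(\operatorname{polylog}(1/\epsilon))$ samples. For geometrically local observables the running time is $n\log(n)\exp(\operatorname{polylog}(1/\epsilon))$.*

The reason is a structural property of the target. Its value may depend, to accuracy $\epsilon$, on $\operatorname{poly}(1/\epsilon)$ parameters. However, only a few of them interact at a time.

**Theorem 2 (informal).** *A ground state expectation is uniformly $\epsilon$-close to a sum of functions, each of which depends on $\operatorname{polylog}(1/\epsilon)$ parameters.*

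We derive this from a bound on mixed derivatives of every order (Theorem 1). Finally, we show that such methods cannot reach polynomial cost, for any $D$ or $\alpha$.

**Theorem 3 (informal).** *Even for finite-range chains, kernel methods and statistical query algorithms have cost at least $(1/\epsilon)^{\Omega(\log\log(1/\epsilon))}$.*

## 2 Preliminaries

### 2.1 Background

The algorithm of Lewis et al. (2023) discards parameters far from the observable and places a grid on the rest. Wanner et al. (2024) removed the dependence of its sample size on $n$ when the observable is known. With power-law interactions, the relevant radius is polynomial in $1/\epsilon$, so a full grid is exponentially large. This is the source of the bound of Šmíd and Bondesan (2024).

The threshold $2D$ comes from the speed at which information spreads. For $D<\alpha<2D$, a signal can travel a distance $r$ in time $\operatorname{polylog}(r)$ (Tran et al., 2021). The locality estimates for gapped states in this range have decay exponents that deteriorate as the gap shrinks (Hastings and Koma, 2006; Wang and Hazzard, 2023). Kuwahara and Saito (2021) showed that, at infinite temperature, cancellations slow this spreading for all $\alpha>D$. We obtain comparable cancellations near the ground state.

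Several other techniques we use are known. Expanding the long-range dynamics around the short-range dynamics follows Foss-Feig et al. (2015). Dominating an expansion of the target by a nonnegative series was used by Agarwala et al. (2020) to obtain kernel bounds for the classical inverse-square law. We rely on the following two results.

**Theorem (Lieb–Robinson bound; see Hastings, 2010).** *Let $H_0$ be a sum of terms, each acting on at most $\kappa$ sites and of diameter at most $2R$. Suppose that their norms sum to at most $J_0$ at each site. If $B$ acts on $Z$, and $B'$ acts at distance at least $d>0$ from $Z$, then*
$$\|[e^{itH_0}Be^{-itH_0},B']\|\le 2|Z|\,\|B\|\,\|B'\|\,e^{2e\kappa J_0|t|-d/(2R)}. \tag{1}$$

Averaging $e^{itH_0}Be^{-itH_0}$ over unitaries outside the $d$-neighborhood of $Z$ gives an operator on that neighborhood, of norm at most $\|B\|$. The error is at most the right side of (1) with $\|B'\|=1$ (Bravyi et al., 2006). We call this *truncation at distance $d$*.

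**Theorem (Bachmann et al., 2012).** *For each $\gamma>0$ there is a real odd function $W$ with*
$$\int |W(t)|e^{2\sqrt{|t|}}\,dt<\infty,\qquad \int W(t)e^{iEt}\,dt=\frac iE\quad\text{for } |E|\ge\gamma. \tag{2}$$

### 2.2 Notation

There is one qubit at each site of a finite set $\Lambda\subset\mathbb Z^D$, and $n=|\Lambda|$. Distances $|u-v|$ are in the maximum norm.

**Definition 1.** Let $H(x)=\sum_X h_X(x_X)$, where $X$ ranges over nonempty subsets of $\Lambda$ of size at most $\kappa$, with $\kappa\geq2$. Each $h_X$ is a Hermitian operator on $X$ and a $C^1$ function of its own parameters $x_X\in[-1,1]^q$. The family is *admissible* if the following hold.

1. There are numbers $J_X$ with $\|h_X\|\le J_X$ and $\|y\cdot\nabla h_X\|\le J_X$ for $\|y\|_\infty\le1$, such that
$$\sum_{X\ni u,v}J_X\le J(1+|u-v|)^{-\alpha}\quad\text{for all }u,v,\text{ including }u=v.$$
2. For every $x$, the ground state $\psi(x)$ is unique and the gap is at least $\gamma$.
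3. Either (a) $\alpha>2D$, or (b) $D<\alpha\le2D$ and $J_X=0$ whenever $|X|\ge3$ and $\operatorname{diam}X>r_0$.

Constants $c,C>0$ depend only on $D,\alpha,\kappa,q,J,\gamma,r_0$ and may change from line to line. If $v$ is the point of $X$ farthest from $u\in X$, then $\operatorname{diam}X\le 2|u-v|$. Hence, for fixed $0\le b<\alpha-D$,
$$\sum_{X\ni u,\ \operatorname{diam}X\ge r}J_X(1+\operatorname{diam}X)^b\le C(1+r)^{b+D-\alpha}. \tag{3}$$
Put $\eta=(\alpha-2D)/3$ in case (a) and $\eta=(\alpha-D)/3$ in case (b). Put $\beta=\eta/\kappa$.

Fix an observable $O$ with $\|O\|\le1$, acting on a set $X_0$ of at most $\kappa$ sites. The target is
$$f(x)=\langle\psi(x),O\psi(x)\rangle .$$
The learner knows the constants, the lattice, and the set $X$ to which each coordinate belongs. It does not know $h_X$ or $O$.

At a fixed $x$, we write $\omega(A)=\langle\psi,A\psi\rangle$, $\bar H=H-\omega(H)\ge0$, and $\tau_t(A)=e^{itH}Ae^{-itH}$. We write $N_\rho$ for the $\rho$-neighborhood of $X_0$, and $L=\log(1/\epsilon)\ge2$.

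## 3 Theory

### 3.1 Derivatives as nested commutators

Let $X_1,\dots,X_k$ be distinct. Let $\partial_j$ be a derivative in $x_{X_j}$, in a direction of maximum norm at most 1. Put $\mathcal D_j=i[\partial_jh_{X_j},\,\cdot\,]$. A *word* is an operator
$$\mathcal D_{\pi(k)}\tau_{t_k}\cdots\mathcal D_{\pi(1)}\tau_{t_1}(O), \tag{4}$$
where $\pi$ is a permutation. Its *duration* is $T=\sum_j|t_j|$.

**Lemma 1.** *There are signed measures $\mu_\pi$ on $\mathbb R^k$, depending only on $k$ and $\gamma$, such that*
$$\partial_1\cdots\partial_kf=\sum_\pi\int\omega\big(\mathcal D_{\pi(k)}\tau_{t_k}\cdots\mathcal D_{\pi(1)}\tau_{t_1}(O)\big)\,d\mu_\pi,\qquad \sum_\pi\int e^{\sqrt T}\,d|\mu_\pi|\le(Ck)^{2k}.$$

*Proof.* Write $h'=\partial_jh_{X_j}$. Let $\bar H^{-1}$ be the inverse on $\psi^\perp$, extended by zero. For a fixed operator $A$, first-order perturbation theory and (2) give
$$\partial_j\omega(A)=-\omega(h'\bar H^{-1}A+A\bar H^{-1}h')=\int W(t)\,\omega(\mathcal D_j\tau_tA)\,dt .$$
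Duhamel's formula gives $\partial_j\tau_t=\int_0^t\tau_{t-s}\mathcal D_j\tau_s\,ds$. Since the sets are distinct, $\partial_j$ does not act on any other $\mathcal D_i$.

Each differentiation therefore does one of two things. It appends a new time with density $W$, or it splits an existing time. Splitting preserves the duration, and the total weight of all splittings is the current duration.

Each of the $2^k$ sequences of choices thus has weight at most $(1+T)^k\prod|W(s_i)|\,ds_i$. Here the $s_i$ are the appended times and $T=\sum|s_i|$. The bound follows from (2) and
$$(1+T)^ke^{\sqrt T}\le(Ck)^{2k}\prod_i e^{2\sqrt{|s_i|}}.\qquad\square$$

### 3.2 Weakening the long-range interactions

Two cubes of side $R$, at distance about $R$, can have an interaction of norm $R^{2D-\alpha}$. This is large when $\alpha<2D$. We show that, after one-site terms are removed, it can be replaced in (4) by an interaction of norm about $R^{D-\alpha}$.

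Fix $x$ and an integer $M$ larger than a sufficiently large constant. Call a vector *reachable* if it has the form
$$\xi=e^{it_j\bar H}B_j\cdots e^{it_1\bar H}B_1\psi,\qquad 0\le j\le M,\quad |t_i|\le2M^2,$$
where each $B_i$ has norm at most 1 and acts on at most $\kappa$ sites. The following lemma is proved in Appendix A.

**Lemma 2.** *Choose one Pauli operator $s_u$ at each site, and let $g$ be a real function of these commuting $\pm1$ variables. Suppose that flipping $s_u$ changes $g$ by at most $d_u$. Then every reachable $\xi$ satisfies*
$$\big\|\mathbf 1\{|g-\omega(g)|>M^6\|d\|_2\}\,\xi\big\|\le e^{-M}.$$

Two applications of it give the replacement.

**Lemma 3.** *Let $R>\max(r_0,1)$ be an integer. There are sets $Y\subset\mathbb Z^D$ of size at most $\kappa$ and numbers $b_Y\ge0$, all independent of $x$, with*
$$\sum_{Y:\ \operatorname{dist}(Y,v)\le R}b_Y(1+\operatorname{diam}Y)^\eta\le CM^{12}R^{-2\eta}\quad\text{for every }v. \tag{5}$$
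*For every $x$, up to an additive scalar,*
$$H=H_0+\sum_Y(V_Y+\Delta_Y).$$
*Here $H_0$ satisfies the hypotheses of (1) with $J_0\le C$. The Hermitian operators $V_Y,\Delta_Y$ act within distance $R$ of $Y$, and for every reachable $\xi$,*
$$\|V_Y\|\le b_Y,\qquad\|\Delta_Y\|\le R^Db_Y,\qquad\|\Delta_Y\xi\|\le R^{2D}e^{-M}b_Y. \tag{6}$$

*Proof.* In case (a), put the terms of diameter at most $R$ into $H_0$. For the others take $V_Y=h_Y$, $b_Y=J_Y$ and $\Delta_Y=0$. Summing (3) over $(2R+1)^D$ sites gives (5).

In case (b), tile the lattice by cubes of side $R$. Call two cubes $A,B$ *distant* if $\operatorname{dist}(A,B)>R$. For $u\in A$ and $v\in B$, expand $h_{\{u,v\}}$ in the identity and the centered Pauli operators $\sigma^a_u-\omega(\sigma^a_u)$ and $\sigma^b_v-\omega(\sigma^b_v)$. The resulting one-site terms have norm at most $CJ_{\{u,v\}}$. Put them into $H_0$, together with all terms that do not join distant cubes.

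For each distant pair there remain nine operators, one for each $(a,b)$, of the form
$$Q=\bar s_A^{\top}P\,\bar s_B,\qquad |P_{uv}|\le J_{AB}:=J\operatorname{dist}(A,B)^{-\alpha}.$$
Here $s_u=\sigma_u^a$ on $A$, $s_v=\sigma^b_v$ on $B$, and $\bar s=s-\omega(s)$. These variables commute, so we treat $Q$ as a function on a hypercube. It satisfies $\|Q\|\le4R^{2D}J_{AB}$.

Let $K=2J_{AB}R^{D/2}M^6$. Let $\mathcal G$ be the set of configurations on which every entry of $P\bar s_B$ and $P^\top\bar s_A$ has absolute value at most $K$. Each entry has mean zero under $\omega$, so Lemma 2 gives
$$\|\mathbf 1_{\mathcal G^c}\xi\|\le2R^De^{-M}.$$
For two configurations $s,s'$,
$$Q(s)-Q(s')=(s_A-s'_A)^\top P\bar s_B+(\bar s'_A)^{\top}P(s_B-s'_B).$$
Thus $Q$ is $2K$-Lipschitz on $\mathcal G$ in the Hamming metric. By the McShane extension theorem, it agrees on $\mathcal G$ with a $2K$-Lipschitz function $g$ on the whole hypercube, with $|g|\le\|Q\|$.

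Apply Lemma 2 to $g$, using $\|d\|_2\le2K\sqrt{2R^D}$. The projector
$$\Pi=\mathbf 1\{|Q-\omega(g)|>6J_{AB}R^DM^{12}\}$$
then satisfies $\|\Pi\xi\|\le3R^De^{-M}$.

Let $Y$ consist of the lowest corners of $A$ and $B$. Let $V_Y$ be the sum of the nine operators $(Q-\omega(g))(1-\Pi)$, and let $\Delta_Y$ be the sum of the nine operators $(Q-\omega(g))\Pi$. Then (6) holds with $b_Y=CM^{12}R^DJ_{AB}$. The left side of (5) is at most
$$CM^{12}R^D\sum_{m\ge1}m^{D-1}(Rm)^{\eta-\alpha}\le CM^{12}R^{D+\eta-\alpha}=CM^{12}R^{-2\eta}.\qquad\square$$

Removing the $\Delta_Y$ need not preserve the gap. We will use the modified Hamiltonian only inside words, at one fixed $x$.

### 3.3 Bounds on mixed derivatives

Let $I(X_1,\dots,X_k)$ be the supremum of $|\partial_1\cdots\partial_kf(x)|$ over $x$ and over the directions.

Give an edge $\{u,v\}\subset\mathbb Z^D$ the length $\log(1+|u-v|)$, which is a metric. Let $\operatorname{len}(S)$ be the least total length of a graph in which every point of $S$ is connected to $X_0$. The graph may use additional vertices. Define
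$$w(X_1,\dots,X_k)=e^{\beta\operatorname{len}(X_1\cup\dots\cup X_k)}\prod_{j=1}^k(1+\operatorname{diam}X_j)^\beta .$$

**Theorem 1.** *For every admissible family, every $k\ge1$ and every $\rho\ge2$,*
$$\sum_{\substack{X_1,\dots,X_k\subset N_\rho\\ \text{distinct}}}w(X_1,\dots,X_k)\,I(X_1,\dots,X_k)\le(2k\log\rho)^{Ck}.$$

*Proof.* Put $R=M^{C_1}$ and $M=\lceil C_2k\log\rho\rceil$. We choose the integer $C_1$ large first, and then $C_2$. In particular $M>k$ and $\rho_*:=e^{M/(2D)}\ge2\rho$.

Fix $x$ and a word of duration at most $M^2$. Relabel so that $\pi$ is the identity, and put $\mathcal J=\prod_j2J_{X_j}$.

**Step 1: replacing the dynamics.** Call $Y$ *near* if $Y\subset N_{\rho_*}$, and *far* otherwise. Let $\Delta$ be the sum of the near $\Delta_Y$. By (5) and (6), every reachable $\xi$ satisfies
$$\|\Delta\xi\|\le C\rho_*^DM^{12}R^{2D}e^{-M}\le M^Ce^{-M/2}. \tag{7}$$
Let $\tau'$ be the evolution generated by $\bar H-\Delta$.

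Expanding the commutators writes the expectation of the word as a sum of $2^k$ terms. Up to a factor of modulus at most $\prod_jJ_{X_j}$, each has the form
$$\langle\psi,e^{is_{k+1}\bar H}B_{k+1}\cdots e^{is_1\bar H}B_1e^{is_0\bar H}\psi\rangle,$$
with $\|B_i\|\le1$ and $|s_i|\le2M^2$.

Replace $\bar H$ by $\bar H-\Delta$ in one exponential at a time, starting from the left. The vector to the right of that exponential is reachable, and stays reachable as it evolves under $\bar H$. By Duhamel's formula, each replacement costs at most $2M^2$ times (7). Replacing $\tau$ by $\tau'$ therefore changes the expectation by at most $\mathcal JM^Ce^{-M/2}$.

**Step 2: expanding the new word.** Let $\tau^0$ be the evolution generated by $H_0$. Then
$$\tau'_t=\tau^0_t+\int_0^t\tau'_{t-s}\circ i\Big[\sum_YV_Y+\sum_{Y\text{ far}}\Delta_Y,\ \cdot\ \Big]\circ\tau^0_s\,ds. \tag{8}$$
Apply (8) repeatedly to the rightmost remaining $\tau'$, treating each $Y$ as a separate branch. After each application of $\tau^0$, truncate at distance $RM^3$ and treat the error as another branch. Stop expanding a branch in any of three events:

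- (i) it is a truncation error;
- (ii) it has received a far $\Delta_Y$;
- (iii) it has received $M$ operators $V_Y$.

Every other branch is eventually *complete*, meaning that no $\tau'$ remains.

Each branch has a list $S_1,S_2,\dots$ of the sets used in its commutators so far. The list interleaves an initial segment of $X_1,\dots,X_k$ with at most $M$ sets $Y$. After $j$ entries, the operator built so far acts within distance $R+jRM^3$ of $X_0\cup S_1\cup\dots\cup S_j$.

Since $j\le2M$, the branch vanishes unless each entry is within distance $\ell=3RM^4$ of $X_0$ or of an earlier entry. Call such a list *connected*. Every integral in (8) has length at most $M^2$, and evolutions and truncations are contractions. A complete branch therefore has norm at most
$$\mathcal J\prod_{Y\text{ in the list}}2M^2b_Y. \tag{9}$$

**Step 3: summing over lists.** Put $\chi(S)=(1+\ell)^\beta(1+\operatorname{diam}S)^\eta$. Given a list, the next entry must meet a region covered by $CM^{4D+1}$ balls of radius $R$. By (5) and $\beta\le\eta$,
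$$\sum_{Y\text{ allowed next}}2M^2b_Y\chi(Y)\le CM^{4D+15+4\beta}R^{-\eta}\le e^{-3}, \tag{10}$$
where the last inequality fixes $C_1$. By (3),
$$\sum_{X\text{ allowed next}}2J_X\chi(X)\le M^C. \tag{11}$$

Let $\mathfrak m(X_1,\dots,X_k)$ be the sum of (9) over all complete connected lists. It does not depend on $x$, the directions or the times.

Join each entry of a list to $X_0$ or to an earlier entry by one edge, and join its own points by at most $\kappa-1$ edges. This shows that $w(X_1,\dots,X_k)\le\prod_j\chi(S_j)$. There are at most $2^{k+m}$ ways to interleave $k$ sets $X$ with $m$ sets $Y$. Summing over the entries from last to first, using (10) and (11), gives
$$\sum_{X_1,\dots,X_k}w\,\mathfrak m\le\sum_{m\ge0}2^{k+m}M^{Ck}e^{-3m}\le M^{C'k}. \tag{12}$$

**Step 4: the stopped branches.** Keep $X_1,\dots,X_k$ fixed. By (10), the sum of $\prod_Y2M^2b_Y\chi(Y)$ over connected partial lists with $m$ sets $Y$ is at most $2^{k+m+1}e^{-3m}$. The sum over all $m$ is at most $2^{k+2}$. The commutators with the $X_j$, whether already applied or not, contribute at most $\mathcal J$.

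- In event (i), the supports have at most $M^C$ sites. By (1), the total is at most $\mathcal J2^{k+2}M^Ce^{-M^3/3}$.
- In event (ii), all the $X_j$ lie in $N_\rho$, so the sets $Y$ must bridge a distance of at least $\rho_*-\rho\ge\rho_*/2$. Hence $\sum_Y(\ell+\operatorname{diam}Y)\ge\rho_*/2$, and $\prod_Y\chi(Y)\ge(\rho_*/2)^\beta$. By (6), the total is at most $\mathcal J2^{k+2}R^D(\rho_*/2)^{-\beta}$.
- In event (iii), the total is at most $\mathcal J2^{k+M+1}e^{-3M}$.

Together with Step 1, the expectation of the original word has modulus at most $\mathfrak m+\mathcal JC^ke^{-cM}$.

**Step 5: integrating.** Every word has norm at most $\mathcal J$. By Lemma 1, the words of duration above $M^2$ have total weight at most $(Ck)^{2k}e^{-M}$. Thus
$$I(X_1,\dots,X_k)\le(Ck)^{2k}\Big(\sum_\pi\mathfrak m(X_{\pi(1)},\dots,X_{\pi(k)})+\mathcal Je^{-cM}\Big).$$
Multiply by $w$ and sum. The first term is controlled by (12). For the second, $\operatorname{len}\le\kappa k\log(1+\rho)$ and (3) give $\sum w\mathcal J\le\rho^{Ck}$. This is at most $e^{cM}$ when $C_2$ is large. The total is at most $(Ck)^{2k}(k!\,M^{C'k}+1)$, which proves the theorem. $\square$

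### 3.4 Learning ground state properties

**Theorem 2.** *There is an explicit set of at most $\exp(L^C)$ indicator functions of $x$, each depending on at most $L^C$ coordinates, with the following property. For every admissible family and every $O$ on $X_0$ with $\|O\|\le1$, some linear combination of them is uniformly within $\epsilon$ of $f$. Its coefficients have $\ell_1$ norm at most $\exp(L^C)$.*

*Proof.* First we discard distant parameters. If $X\not\subset N_\rho$, then $w(X)\ge\rho^\beta$. Apply Theorem 1 with $k=1$ and radii $2\rho,4\rho,\dots$ to get
$$\sum_{X\not\subset N_\rho}I(X)\le C\rho^{-\beta/2},\qquad \sum_XI(X)\le C. \tag{13}$$
Choose $\rho=(C/\epsilon)^{2/\beta}$. Let $f_\rho$ be $f$ with $x_X$ set to zero for all $X\not\subset N_\rho$. Then $\|f-f_\rho\|_\infty\le\epsilon/3$.

Next we group the remaining parameters. Tile the lattice by cubes of side $r$, to be chosen below. Group the sets $X\subset N_\rho$ of diameter at most $r$ by the cube containing their lexicographically first site. Make each set of larger diameter a group by itself. There are at most $\rho^C$ groups, each with at most $r^C$ coordinates.

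Take $X_1,\dots,X_k$ from $k$ different groups, with $k$ larger than a constant. We claim that
$$w(X_1,\dots,X_k)\ge r^{ck}. \tag{14}$$
This is immediate if half of the sets have diameter above $r$. Otherwise their first sites lie in at least $k/2$ different cubes. Discard the boundedly many cubes within distance $r$ of $X_0$, and keep the largest of the $2^D$ parity classes of cubes. This leaves $c'k$ points at distance at least $r$ from each other and from $X_0$.

Traversing each tree of a minimal connecting forest twice visits all these points. Hence $2\operatorname{len}\ge c'k\log(1+r)$, which proves (14).

Let $Z_G$ be the operation that sets the coordinates of group $G$ to zero. We use the anchored decomposition (Kuo et al., 2010):
$$f_\rho=\sum_{\mathcal S}f_{\mathcal S},\qquad f_{\mathcal S}=\prod_{G\in\mathcal S}(1-Z_G)\prod_{G\notin\mathcal S}Z_G\,f_\rho .$$
Each $f_{\mathcal S}$ depends only on the groups in $\mathcal S$ and is bounded by $2^{|\mathcal S|}$. Order the groups, and collect the terms with $|\mathcal S|\ge k$ according to their first $k$ groups. This gives
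$$\sum_{|\mathcal S|\ge k}f_{\mathcal S}=\sum_{|\mathcal T|=k}\ \prod_{G\notin\mathcal T,\ G<\max\mathcal T}Z_G\ \prod_{G\in\mathcal T}(1-Z_G)\,f_\rho .$$
Apply the fundamental theorem of calculus once in each group of $\mathcal T$. The term for $\mathcal T$ is then bounded by the sum of $I(X_1,\dots,X_k)$ over all choices of one set from each group. By Theorem 1 and (14),
$$\Big\|\sum_{|\mathcal S|\ge k}f_{\mathcal S}\Big\|_\infty\le r^{-ck}(2k\log\rho)^{Ck}.$$
This is at most $e^{-k}\le\epsilon/3$ for suitable $k=\Theta(L)$ and $r=L^{O(1)}$.

Finally, by (13), rounding $x$ to a grid of spacing $c\epsilon$ changes $f$ by at most $\epsilon/3$. So $\sum_{|\mathcal S|<k}f_{\mathcal S}$, evaluated at the rounded point, is within $\epsilon$ of $f(x)$.

Take one feature for each $\mathcal S$ with $|\mathcal S|<k$ and each grid cell in its coordinates. There are at most $\rho^{Ck}(C/\epsilon)^{kr^C}=\exp(L^{O(1)})$ features, and each coefficient has modulus at most $2^k$. $\square$

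**Corollary 1.** *Let $\mathcal X$ be a known list of sets of at most $\kappa$ sites. Let $O=\sum_{X_0\in\mathcal X}O_{X_0}$ with $\sum\|O_{X_0}\|\le1$, and let $f$ be its ground state expectation in an admissible family. Let the examples $(x,y)$ be i.i.d., with any distribution on $x$, and with $|y|\le1$ and $|\mathbb E[y\mid x]-f(x)|\le\epsilon$. Then $\ell_1$-constrained least squares with*
$$N=\log(2|\mathcal X|/\delta)\exp(L^C)$$
*samples returns $\hat f$ with $\mathbb E(\hat f-f)^2\le(4\epsilon)^2$, with probability at least $1-\delta$. Its running time is $|\mathcal X|N\exp(L^C)$.*

Here $|\mathcal X|\le n^\kappa$ always, and $|\mathcal X|=O(n)$ for geometrically local observables.

*Proof.* Use the features of Theorem 2 for all $X_0\in\mathcal X$. There are $F\le|\mathcal X|\exp(L^C)$ of them. By linearity, a coefficient vector of $\ell_1$ norm at most $B=\exp(L^C)$ approximates $\mathbb E[y\mid x]$ within $2\epsilon$.

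On this $\ell_1$ ball, with probability $1-\delta$, the empirical and true squared losses differ by at most $CB^2\sqrt{\log(2F/\delta)/N}$ (Shalev-Shwartz and Ben-David, 2014, Chapter 26). Choose $N$ to make this at most $2\epsilon^2$. The Frank–Wolfe method minimizes the empirical loss to within $\epsilon^2$ in $O(B^2/\epsilon^2)$ iterations, each of cost $O(NF)$ (Jaggi, 2013).

Hence $\mathbb E(\hat f-\mathbb E[y\mid x])^2\le4\epsilon^2+5\epsilon^2$. The triangle inequality finishes the proof. $\square$

### 3.5 Polynomial cost is impossible for these methods

A statistical query of tolerance $\zeta$ returns the mean of a chosen function $\phi(x,y)\in[-1,1]$, up to additive error $\zeta$. A kernel method predicts in the span of the kernel functions at its sample points. For a fixed kernel, this span does not depend on the target.

**Theorem 3.** *For every sufficiently small $\epsilon$, there are a set of admissible finite-range families on a chain, a local observable, and a distribution on $x$ with the following properties. The constants in Definition 1 do not depend on $\epsilon$.*

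1. *A linear space that approximates every target to root mean square error $\epsilon$ has dimension at least $e^{cL\log L}$.*
2. *A statistical query algorithm that reaches this error with probability $2/3$ needs at least $\zeta^2e^{cL\log L}$ queries, even with exact labels.*

A finite-range chain is admissible for every $D$ and every $\alpha>D$. The proof is in Appendix B.

## 4 Conclusions

Summable power-law pair interactions, and general few-body interactions with $\alpha>2D$, preserve the quasi-polynomial learnability of gapped ground states. For kernel and statistical query methods, the cost cannot be made polynomial in any dimension.

We have not determined the best exponent $C$ in $\exp(L^C)$, and ours grows without bound as $\eta\to0$. Long-range terms on three or more sites are covered only for $\alpha>2D$. The lower bound does not apply to all algorithms, since its instances can be learned from exact labels by Gaussian elimination. Interactions with $\alpha\le D$, including the unscreened Coulomb interaction, are outside our analysis.

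## References

- A. Agarwala, A. Das, R. Panigrahy, Q. Zhang. Learning the gravitational force law and other analytic functions. arXiv:2005.07724, 2020.
- S. Aida, D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.*, 1994.
- I. Arad, T. Kuwahara, Z. Landau. Connecting global and local energy distributions in quantum spin models on a lattice. *J. Stat. Mech.*, 2016.
- S. Bachmann, S. Michalakis, B. Nachtergaele, R. Sims. Automorphic equivalence within gapped phases of quantum lattice systems. *Commun. Math. Phys.*, 2012.
- S. Bravyi, M. Hastings, F. Verstraete. Lieb–Robinson bounds and the generation of correlations and topological quantum order. *Phys. Rev. Lett.*, 2006.
- S. Chen, A. Gollakota, A. Klivans, R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. *NeurIPS*, 2022.
- E. B. Davies. *Heat Kernels and Spectral Theory*. Cambridge, 1989.
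- M. Foss-Feig, Z.-X. Gong, C. Clark, A. Gorshkov. Nearly linear light cones in long-range interacting quantum systems. *Phys. Rev. Lett.*, 2015.
- M. Hastings. Locality in quantum systems. arXiv:1008.5137, 2010.
- M. Hastings, T. Koma. Spectral gap and exponential decay of correlations. *Commun. Math. Phys.*, 2006.
- H.-Y. Huang, R. Kueng, G. Torlai, V. Albert, J. Preskill. Provably efficient machine learning for quantum many-body problems. *Science*, 2022.
- M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
- A. Kitaev, A. Shen, M. Vyalyi. *Classical and Quantum Computation*. AMS, 2002.
- F. Kuo, I. Sloan, G. Wasilkowski, H. Woźniakowski. On decompositions of multivariate functions. *Math. Comp.*, 2010.
- T. Kuwahara, I. Arad, L. Amico, V. Vedral. Local reversibility and entanglement structure of many-body ground states. *Quantum Sci. Technol.*, 2017.
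- T. Kuwahara, K. Saito. Absence of fast scrambling in thermodynamically stable long-range interacting systems. *Phys. Rev. Lett.*, 2021.
- L. Lewis, H.-Y. Huang, V. Tran, S. Lehner, R. Kueng, J. Preskill. Improved machine learning algorithm for predicting ground state properties. arXiv:2301.13169, 2023.
- E. Onorati, C. Rouzé, D. Stilck França, J. Watson. Efficient learning of ground & thermal states within phases of matter. arXiv:2301.12946, 2023.
- S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge, 2014.
- Š. Šmíd, R. Bondesan. Efficient learning of long-range and equivariant quantum systems. arXiv:2312.17019, 2024.
- M. Tran, A. Guo, A. Deshpande, A. Lucas, A. Gorshkov. Optimal state transfer and entanglement generation in power-law interacting systems. *Phys. Rev. X*, 2021.
- Z. Wang, K. Hazzard. Locality of gapped ground states in systems with power-law-decaying interactions. *PRX Quantum*, 2023.
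- M. Wanner, L. Lewis, C. Bhattacharyya, D. Dubhashi, A. Gheorghiu. Predicting ground state properties: constant sample complexity and deep learning algorithms. arXiv:2405.18489, 2024.
- D. Wilson. Mixing times of lozenge tiling and card shuffling Markov chains. *Ann. Appl. Probab.*, 2004.

## Appendix A. Proof of Lemma 2

Concentration of additive observables in the ground state itself is known (Kuwahara et al., 2017). We need it for nonlinear functions and after time evolution. The proof combines the Poincaré iteration (Aida and Stroock, 1994), exponential conjugation of a semigroup (Davies, 1989), and an energy tail estimate (Arad et al., 2016).

Normalize so that $\|d\|_2=1$ and $\omega(g)=0$.

**Conjugating the Hamiltonian.** Let $B$ act on a set $X$ of at most $\kappa$ sites, and put $d_X=\sum_{u\in X}d_u\le\sqrt\kappa$. Write $g=g_0+g_1$, where $g_0$ is $g$ with the variables in $X$ frozen. Then $g_0$ commutes with $B$ and with $g_1$, and $\|g_1\|\le d_X$. Hence
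$$\|\operatorname{ad}_g^mB\|\le(2d_X)^m\|B\|,\qquad\sum_XJ_Xd_X^2\le\kappa J. \tag{15}$$
Put $\Gamma=i[g,H]$, which is Hermitian. Expand $e^{i\theta g}\bar He^{-i\theta g}\ge0$ to first order, and bound the remainder by (15). This gives
$$\bar H+\theta\Gamma\ge-C\theta^2\quad\text{for all real }\theta. \tag{16}$$
For real $|\lambda|\le1$, (15) also gives
$$H_\lambda:=e^{\lambda g}\bar He^{-\lambda g}=\bar H-i\lambda\Gamma+O(\lambda^2) \tag{17}$$
in operator norm. Let $\operatorname{Re}z>0$. By (17), and (16) with $\theta=\lambda\operatorname{Im}z/\operatorname{Re}z$, the Hermitian part of $zH_\lambda$ is at least $-C\lambda^2|z|^2/\operatorname{Re}z$. Therefore
$$\|e^{\lambda g}e^{-z\bar H}e^{-\lambda g}\|\le\exp\big(C\lambda^2|z|^2/\operatorname{Re}z\big). \tag{18}$$

**The ground state.** The vector $\phi=e^{\lambda g}\psi$ satisfies $H_\lambda\phi=0$. Taking real parts in (17) gives $\langle\phi,\bar H\phi\rangle\le C\lambda^2\|\phi\|^2$. With $m(\lambda)=\omega(e^{\lambda g})$, the gap implies
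$$\gamma\big(m(2\lambda)-m(\lambda)^2\big)\le C\lambda^2m(2\lambda).$$
So $\log m(2\lambda)\le2\log m(\lambda)+C\lambda^2$ for small $\lambda$. Iterate this, using $\log m(\lambda)=o(\lambda)$ as $\lambda\to0$. We obtain $\log m(2\lambda)\le C\lambda^2$, and hence
$$\|e^{\lambda g}\psi\|\le2\quad\text{for }|\lambda|\le c. \tag{19}$$

**Energy tails.** Counting the supports of nested commutators gives $\|\operatorname{ad}_H^mB\|\le(2J\kappa)^mm!\,\|B\|$. With $b=1/(4J\kappa)$, it follows that $\|e^{b\bar H}Be^{-b\bar H}\|\le2\|B\|$.

A reachable vector therefore has $\|e^{b\bar H}\xi\|\le2^M$, and so $\|\bar H^M\xi\|\le(2M/b)^M$. For $a=b/(2e^2M)$ this yields
$$\|(1-e^{-a\bar H})^M\xi\|\le\|(a\bar H)^M\xi\|\le e^{-2M}. \tag{20}$$

**Time evolution.** In the definition of $\xi$, replace each $e^{it\bar H}$ by the contraction
$$\Phi_t=e^{it\bar H}\big(1-(1-e^{-a\bar H})^M\big)=\sum_{j=1}^M(-1)^{j+1}\binom Mje^{-(ja-it)\bar H}.$$
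Call the result $\xi'$. Making the replacements from left to right, (20) gives $\|\xi-\xi'\|\le Me^{-2M}$.

Take $\lambda=\pm M^{-3}$. Each $z=ja-it$ has $|z|^2/\operatorname{Re}z\le CM^5$, so (18) gives $\|e^{\lambda g}\Phi_te^{-\lambda g}\|\le2^{M+1}$ for large $M$. By (15), $\|e^{\lambda g}B_ie^{-\lambda g}\|\le2$. With (19),
$$\|e^{\lambda g}\xi'\|\le2^{M(M+2)+1}\le e^{M^2}.$$
Using both signs of $\lambda$,
$$\|\mathbf 1\{|g|>M^6\}\xi\|\le2e^{M^2-M^3}+Me^{-2M}\le e^{-M}.\qquad\square$$

## Appendix B. Proof of Theorem 3

We use a clock Hamiltonian in the style of Kitaev et al. (2002). Two routes join an initial configuration to a final one, and their interference reveals a hidden linear form modulo a prime.

### B.1 The chain

Let $p$ be a large prime. Take $p^4$ consecutive blocks of $3p$ sites each, for a total of $N=3p^5$ sites. Site $i$ holds a control $c_i\in\mathbb Z_4$ and a bit $z_i$, stored in three consecutive qubits. Let $z^{(0)}$ be the pattern $1^p0^{2p}$ in each block, and let $z^{(2)}$ be the pattern $0^{2p}1^p$ in each block. Impose three kinds of local constraint:

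- $c_{i+1}\ne c_i+2$;
- if $c_i$ is even, then $c_{i+1}=c_i$;
- if $c_i$ is even, then $z_i=z_i^{(c_i)}$.

A *move* changes one control by $\pm1$, or exchanges two unequal adjacent bits of the same block. It is allowed when all constraints involving the changed registers hold both before and after.

For each pair of local configurations $y,y'$ related by a move, add the positive term
$$(|y\rangle-e^{i\theta}|y'\rangle)(\langle y|-e^{-i\theta}\langle y'|).$$
Add a penalty of 4 for each violated constraint, and a penalty of 4 if $c_1\ne0$.

In each block, mark the bonds $(i,i+1)$ at positions $i=p+1,\dots,2p$. There are $m=p^5$ marked bonds, each with one parameter $x_i$. Fix a hidden vector $k\in\{0,\dots,p-1\}^m$. The phases are:

- $\theta=2\pi k_ix_i/p$ when a 1 moves right across marked bond $i$ and $c_i=1$;
- $\theta=\pi$ when $c_1$ moves from 0 to 1;
- $\theta=0$ for all other moves.

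All terms have bounded range, norm and derivative.

The configuration $\mathsf s=(0^N,z^{(0)})$ is the only one without a penalty. It has two moves, so $\langle\mathsf s|H|\mathsf s\rangle=2$. By the min-max principle, the ground energy $E$ lies in $[0,2]$ and the next eigenvalue is at least 4. Thus the gap is at least 2 for every $x$. The expected penalty in the ground state is at most 2, so $|\psi_{\mathsf s}|^2\ge1/2$.

### B.2 The target

A control string that satisfies the constraints is a constant odd prefix followed by a constant even suffix. The ground state is supported on the configurations connected to $\mathsf s$ by moves. These are $\mathsf s$, the configuration $\mathsf t=(2^N,z^{(2)})$, and two copies of one graph $\mathcal B$, corresponding to the odd values 1 and 3.

Each copy is joined to $\mathsf s$ at one vertex $u$, and to $\mathsf t$ at one vertex $v$. Let $O$ project onto $c_1=2$. Then $f=|\psi_{\mathsf t}|^2$.

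Between $\mathsf s$ and $\mathsf t$, each marked bond is crossed by a net total of $p$ ones. A diagonal change of basis therefore removes all phases except one, on the edge from $\mathsf s$ to the first copy. Up to sign, that phase is
$$\Theta=\pi+2\pi\sum_ik_ix_i.$$
In particular, $f$ depends only on $\Theta$ modulo $2\pi$.

On either copy, $H$ restricts to $A=\mathcal L+4+|u\rangle\langle u|+|v\rangle\langle v|$, where $\mathcal L$ is the Laplacian of $\mathcal B$. Put $G=(A-E)^{-1}$, so that $0\le G\le1/2$. Eliminating the two copies from the eigenvalue equation gives
$$(6-E-2G_{vv})\,\psi_{\mathsf t}=G_{vu}(1+e^{\pm i\Theta})\,\psi_{\mathsf s}. \tag{21}$$
The coefficient on the left lies in $[3,6]$. Let $P_t$ be the transition kernel of the random walk on $\mathcal B$ with rate 1 on each edge. The Feynman–Kac formula gives
$$G_{vu}\ge\int_0^\infty e^{-5t}P_t(u,v)\,dt. \tag{22}$$

Realize the walk by independent Poisson clocks. There is one clock for each bond, one for lengthening the odd prefix, and two for shortening it, one for each even value. A ring is ignored if its move is unavailable. With probability at least $e^{-6N}/2$, the lengthening clock rings at least $N$ times by time $N$, and the shortening clocks are silent until time $3N$.

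On this event, all controls are odd during $[N,3N]$, and the blocks perform independent symmetric exclusion processes. Each has at most $8^p$ states and spectral gap $2-2\cos(\pi/(3p))$ (Wilson, 2004). After a time of at least $N=3p^5$, each of its transition probabilities is at least $8^{-p}-e^{-cp^3}\ge8^{-p}/2$.

Fix a vertex $y$ of $\mathcal B$ with all controls odd. We have shown that $P_t(u,y)\ge e^{-CN}$ and $P_t(v,y)\ge e^{-CN}$ for $t\in[2N,3N]$. The kernel is symmetric, so $P_{2t}(u,v)\ge e^{-2CN}$. By (22), $G_{vu}\ge e^{-C'N}$.

Now draw $x=\mathsf z/p$, with $\mathsf z$ uniform on $\{0,\dots,p-1\}^m$. By (21), the target is
$$f_k(x)=\varphi(\langle k,\mathsf z\rangle\bmod p)$$
for a function $\varphi$ independent of $k$, with $\varphi(0)=0$ and $\varphi(j)\ge e^{-Cm}$ for $j\ne0$. The variance $s^2$ of $\varphi$ is therefore at least $e^{-C''m}$.

Choose the largest prime $p$ with $e^{-C''p^5}\ge16\epsilon^2$. Then $s\ge4\epsilon$ and $m=\Theta(L)$, so
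$$p^{m-1}=e^{\Theta(L\log L)}.$$

### B.3 The two bounds

If $k$ and $k'$ are linearly independent modulo $p$, then $\langle k,\mathsf z\rangle$ and $\langle k',\mathsf z\rangle$ are independent and uniform. Choosing one nonzero $k$ on each line gives at least $p^{m-1}$ centered targets that are orthogonal and have norm $s$.

Suppose that a space $V$ approximates every target within $\epsilon$, and enlarge it by the constants. Each normalized centered target then has a projection of squared norm at least $15/16$. Summing gives $\dim V+1\ge\frac{15}{16}p^{m-1}$, which proves part 1.

For part 2 we use pairwise independence, as in Chen et al. (2022). Draw $k$ uniformly. For linearly independent $\mathsf z,\mathsf z'$, the two labels are independent. Hence every query satisfies
$$\operatorname{Var}_k\,\mathbb E_x\phi(x,f_k(x))\le\Pr[\mathsf z,\mathsf z'\text{ are linearly dependent}]\le2p^{1-m}.$$
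Answer each query by its average over $k$ whenever that answer is valid. Fix the learner's random bits. By Chebyshev's inequality, $Q$ such answers are all valid except for a fraction $2Qp^{1-m}/\zeta^2$ of the vectors $k$. On the remaining vectors, the learner returns the same function.

Targets on different lines are more than $2\epsilon$ apart, and so are $f_0$ and any other target. That function is therefore accurate for at most $p$ vectors $k$. Success with probability $2/3$ requires
$$2Qp^{1-m}/\zeta^2+p^{1-m}\ge2/3,$$
and so $Q\ge c\zeta^2p^{m-1}$. $\square$
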